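# The goal basin of the Traveling Salesman Problem for cities placed densely along a curve

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Iterated improvement is studied for the traveling salesman problem (TSP) when the cities fill out a fixed simple closed curve in $\mathbb R^d$. For a class of curves that includes all polygons and all piecewise analytic curves without cusps, we show that on every sufficiently dense city set, every 4-change descent ends at the optimal tour. Thus the size $\theta$ of the goal basin is 1. If the curve has straight pieces, ties in tour length are broken by a fixed rule which makes no reference to the curve.

The number 4 is best possible: on a certain 12-gon, 3-change can be trapped on every sufficiently dense city set. Some regularity is also necessary: on a Baire generic $C^1$ plane curve, $k$-change can be trapped on arbitrarily dense city sets, for every $k$.

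As an application, every non-collinear planar TSP acquires $\theta=1$ under 4-change, with the same tie rule, once cities are added densely enough along its optimal links.

**Keywords:** iterated improvement, goal basin, traveling salesman problem, curve reconstruction.

## §1 Introduction

We study how iterated improvement behaves when a TSP is given more and more cities along a fixed curve. The quantity of interest is the probability $\theta$ that a descent from a random tour reaches the optimum. The expected number of starts needed is $1/\theta$, and when $\theta=1$ no restart is needed at all.

Our question comes from two observations of Mendivil, Shonkwiler and Spruill [1]. The first is that $\theta=1$ under 2-change for cities on a convex polygon. The second is that a city added on a link of the optimal tour, which leaves the optimal route unchanged, can move $\theta$ considerably in either direction [1, Remark 5]. What happens if one keeps adding such cities? More generally, does a non-convex curve, once it is filled in, become as easy as a convex one?

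The global optimum in this situation is well understood. Giesen [2] showed that on a sufficiently dense sample of a plane curve with one-sided tangents and no cusps, the shortest tour follows the curve. Althaus and Mehlhorn [3] weakened the sampling condition and showed that this tour can be found in polynomial time from the subtour elimination linear program. These theorems do not exclude other local minima.

For local minima, the closest result we know is the convex case, see [1, Theorem 11] and also [4], where it is used to smooth search landscapes. For the unrestricted TSP, no neighborhood searchable in polynomial time has only global minima unless P = NP [5]. Even in the plane, exchanges of any bounded size can stall at nearly twice the optimal length [6].

We show that on the curves we call tame, exchanges of four links always suffice, subject to a tie rule on straight pieces. The curve may spiral, have sharp corners or be knotted, and the spacing of the cities may be arbitrarily uneven. The shape of the curve affects the required density, which we do not estimate, but it does not affect the number four.

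In Section 2 we define tame curves and the tie rule, and describe two kinds of improvement.

In Section 3 we prove that on a dense sample of a tame curve, every tour other than the one following the curve is improved by one 2-change or by two in succession. Hence $\theta=1$ for 4-change. We also bound the lengths of descents, and show that the basins of plain 2-change have depth at most twice the largest gap between cities.

In Section 4 we show that 4-change cannot be replaced by 3-change, and that tame cannot be replaced by $C^1$.

In the last Section we return to the addition of cities along optimal links.

## §2 Cities on a Curve

Let $\Gamma\subset\mathbb R^d$ be a simple closed curve of length $L$, with arc length parameterization $\gamma$.

**Definition 1.** The curve is *tame* if a finite non-empty set $\Sigma$ of *joints* divides it into *pieces* such that:

1. $\gamma$ is $C^1$ on each closed piece;
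2. at no joint are the incoming and outgoing unit tangents opposite, that is, there are no cusps;
3. each piece is either a *straight* segment or is *curved*, meaning that $\gamma$ is $C^2$ with $\gamma''\ne0$ in its interior and that it meets every line in a finite set.

Simple polygons are tame. So is any simple closed curve without cusps made of finitely many regular arcs that are analytic up to their ends. Indeed, such an arc, unless straight, has finitely many zeros of curvature and meets each line finitely often. Plane $C^2$ curves with finitely many zeros of curvature are tame as well.

For a set of $N$ cities on $\Gamma$, let $\varepsilon$ be the largest and $\mu$ the smallest arc length between consecutive cities. We call $\varepsilon$ the *mesh*. The *curve tour* $t_*$ visits the cities in their order along $\Gamma$. A link not belonging to $t_*$ is *stray*. Two links *interlace* if they have four distinct ends which alternate along $\Gamma$.

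Recall that a 2-change replaces disjoint links $A\to B$ and $C\to D$ of an oriented tour by $AC$ and $BD$, reversing the path from $B$ to $C$. Write $wt(t)$ for the length of a tour and $sq(t)$ for the sum of the squares of its link lengths. Collinear cities produce tours of equal length, and we settle such ties as follows.

**Definition 2.** A tour $t'$ *improves* $t$ if $wt(t')<wt(t)$, or if $wt(t')=wt(t)$ and $sq(t')>sq(t)$. The second alternative is the *tie rule*. A *$k$-change descent* makes improving exchanges of at most $k$ links, chosen in any manner, until none is available.

### Interlacing links

The two expressions in the next lemma are those of Kalmanson's conditions [7]. The first alone is Demidenko's condition, see [8]. What matters here is that the first stays positive at corners and inflections, where the second may not.

**Lemma 1.** *Every point $p$ of a tame curve has an open arc $U_p\ni p$, whose closure is not all of $\Gamma$, and a constant $\kappa_p>0$ with the following property. Let $A_1,A_2,A_3,A_4$ lie in this order on $U_p$, with successive arc distances at least $\mu$, where $0<\mu\le1$. Then*

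$$|A_1A_3|+|A_2A_4|-|A_1A_2|-|A_3A_4|\ \ge\ \kappa_p\mu^3. \tag{1}$$

*If $p$ is interior to a curved piece, then also*

$$|A_1A_3|+|A_2A_4|-|A_1A_4|-|A_2A_3|\ \ge\ \kappa_p\mu^3. \tag{2}$$

*If $p$ is interior to a straight piece, $U_p$ may be taken to be the whole interior of that piece. The left side of (2) is then zero, and*

$$|A_1A_4|^2+|A_2A_3|^2>|A_1A_3|^2+|A_2A_4|^2. \tag{3}$$

*Proof.* Write $A_i=\gamma(s_i)$. For $r<s$ put $\rho(r,s)=|\gamma(s)-\gamma(r)|$, and let $u(r,s)$ be the unit vector from $\gamma(r)$ to $\gamma(s)$. Below, $o(1)$ tends to zero uniformly as $U_p$ shrinks to $p$.

The left side of (1) equals

$$\int_{s_2}^{s_3}\gamma'(s)\cdot\big(u(s_1,s)+u(s,s_4)\big)\,ds.$$

Let $\tau_-$ and $\tau_+$ be the incoming and outgoing tangents at $p$, and let $\omega<\pi$ be the angle between them. If $\gamma(s)$ comes after $p$, then $\gamma'(s)$ and $u(s,s_4)$ both equal $\tau_++o(1)$. Also $u(s_1,s)$ is within $o(1)$ of a unit vector in the cone spanned by $\tau_-$ and $\tau_+$. So the integrand is at least $1+\cos\omega-o(1)$. The case that $\gamma(s)$ comes before $p$ is symmetric, and (1) follows.

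On a curved piece the left side of (2) is the integral of $\partial_r\partial_s\rho$ over $[s_1,s_2]\times[s_3,s_4]$. If $\Pi$ denotes projection orthogonal to $u(r,s)$, differentiation gives

$$\partial_r\partial_s\rho=-\frac{\Pi\gamma'(r)\cdot\Pi\gamma'(s)}{\rho}.$$

Let $K\neq0$ be the value of $\gamma''$ at $p$, and put $h=s-r$ and $v=(\gamma(s)-\gamma(r))/h$. By Taylor's formula,

$$\gamma'(r)=v-\tfrac h2\,(K+o(1)),\qquad \gamma'(s)=v+\tfrac h2\,(K+o(1)).$$

Since $\Pi v=0$ and $\Pi K=K+o(1)$, we get $\partial_r\partial_s\rho=\frac h4(|K|^2+o(1))$. On the rectangle of integration $h\ge\mu$, and the area is at least $\mu^2$. This gives (2).

On a straight piece let $x,y,z$ be the three successive distances. The left sides of (1) and (2) are $2y$ and $0$, and the difference of the two sides of (3) is $2xz$. ∎

### Links with the wrong orientation

Two links can be reconnected in two ways, but only one of them gives a tour. The other gives two subtours. On a dense city set these can be patched together cheaply. Splitting and then patching is the idea of the non-sequential exchange of Lin and Kernighan [9]. We make the patch first, so that both steps are 2-changes.

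**Lemma 2.** *Let $AB$ and $CD$ be distinct links of a tour $t$, with their ends labeled in either order, and suppose that*

$$\Delta=|AB|+|CD|-|AC|-|BD|>2\varepsilon.$$

*Then one 2-change, or two in succession, shorten $t$ by at least $\Delta-2\varepsilon$. The intermediate tour, if any, has length at most $wt(t)+2\varepsilon$.*

*Proof.* The triangle inequality gives $\Delta\le2\min(|AB|,|CD|)$, so both links are stray. Also $B\ne C$ and $A\ne D$, since otherwise $\Delta=0$. Orient $t$ so that $A\to B$. If $C\to D$, a single 2-change gains $\Delta$.

Suppose then that $D\to C$. Deleting the two links leaves a path from $B$ to $D$ and a path from $C$ to $A$. Some city $X$ of the first and some city $Y$ of the second are consecutive on $\Gamma$. Then $|XY|\le\varepsilon$, and $(X,Y)$ is neither $(B,A)$ nor $(D,C)$. Let $X'$ and $Y'$ be their successors in $t$. Replacing $XX'$ and $YY'$ by $XY$ and $X'Y'$ costs at most $2|XY|\le2\varepsilon$.

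There is a symmetry: reversing $t$ and interchanging the names $A\leftrightarrow B$, $C\leftrightarrow D$ preserves the hypotheses and interchanges the two paths.

Assume first that each path has at least two cities. Then either $X\ne D$ and $Y\ne A$, or else $X\ne B$ and $Y\ne C$. By the symmetry we may assume the former. The 2-change on $XX'$ and $YY'$ keeps $A\to B$ and turns $D\to C$ into $C\to D$. A second 2-change now gains $\Delta$.

Otherwise we may assume that $B=D=X$, so that $Y\ne A,C$. Make the 2-change on $B\to C$ and $Y\to Y'$. Then, unless $Y'=A$, make the 2-change on $A\to B$ and $C\to Y'$. In either case $B$ has been removed from between $A$ and $C$, which saves $\Delta$, and inserted between $Y$ and $Y'$, which costs at most $2\varepsilon$. ∎

## §3 The Goal Basin for 4-change

**Theorem 1.** *For each tame curve there are constants $\varepsilon_0>0$ and $g>0$ such that, on any city set of mesh $\varepsilon\le\varepsilon_0$, every tour $t\ne t_*$ admits at least one of the following moves:*

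*(a) a 2-change on interlacing links which shortens $t$ by at least $g\mu^3$;*

*(b) a 2-change on interlacing links within a straight piece which preserves $wt$ and increases $sq$;*

*(c) one 2-change, or two in succession, which shorten $t$ by at least $g$, any intermediate tour having length at most $wt(t)+2\varepsilon$.*

The proof takes a limit of counterexamples. We show that a long link surviving in the limit would have to be continued along its line forever. Once long links are excluded, only the joints remain to be examined.

*Proof.* Suppose not. Then for each $n$ there is a city set of mesh at most $1/n$, and a tour $t_n\ne t_*$ of it, which admits none of the moves with $g=1/n$. By Lemma 2, any two distinct links of $t_n$, labeled in any way, satisfy

$$|AB|+|CD|\le|AC|+|BD|+3/n. \tag{4}$$

A 2-change on $A_1A_3$ and $A_2A_4$ produces $A_1A_2$ and $A_3A_4$ if the two links are traversed in the same direction along the arc. Otherwise it produces $A_1A_4$ and $A_2A_3$. Hence Lemma 1 gives the following, for each fixed $p$ and all large $n$.

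**(I)** No two interlacing links of $t_n$ with all ends in $U_p$ are traversed in the same direction along $U_p$.

**(II)** If $p\notin\Sigma$, no two links of $t_n$ with all ends in $U_p$ interlace.

*Step 1. Limit chords.* Fix $\eta>0$. For large $n$, two links $AB$ and $CD$ of length at least $\eta$ cannot have both $|AC|\le\eta/2$ and $|BD|\le\eta/2$, by (4). Since $\Gamma\times\Gamma$ is compact, the number of such links is bounded independently of $n$.

List the links of $t_n$ in order of decreasing length as $e_n^1,e_n^2,\dots$. Pass to a subsequence along which, for every $j$, the ends of $e_n^j$ converge to those of a segment $e^j$. The lengths of the $e^j$ decrease to zero. Call those of positive length *chords*, and let $E\subset\Gamma$ be the countable set of their ends. Only finitely many chords exceed any given positive length. Moreover:

**(III)** If links of $t_n$ converge along a subsequence to a segment of positive length, then along a further subsequence they are the links $e_n^j$ for one fixed $j$.

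By (4), chords $pq$ and $rs$ with different indices satisfy, for every labeling of their ends,

$$|pq|+|rs|\le|pr|+|qs|. \tag{5}$$

Taking $r=p$ shows that two chords with a common end leave it in opposite directions. In particular, no point is an end of three chords. Also, two collinear chords cannot overlap in a segment. If they did, and were labeled in the same direction, the left side of (5) would exceed the right by twice the overlap.

Call a point of $\Gamma$ *calm* if it has a neighborhood which, for all large $n$, contains no end of a stray link of $t_n$. The set $Z$ of points that are not calm is closed and contains $E$.

*Step 2. The set $Z$ is countable.* Let $U=U_p$ with $p\notin\Sigma$. Let $F_U$ be the set of points of $U$ which are joined by a chord to a point outside $U$. A compact subarc of $U$ contains only finitely many points of $F_U$, since the chords concerned have lengths bounded below. We claim:

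**(IV)** If the ends of stray links of $t_n$ converge along a subsequence to $q,r\in U$, possibly equal, then the closed subarc of $U$ between $q$ and $r$ meets $F_U$.

Indeed, let $AB$ be one of these links, with $n$ large. The set $W$ of cities strictly between $A$ and $B$ on $U$ is not empty. The cities other than $A$ and $B$ form a path of $t_n$, and this path also contains cities outside $U$. So some link joins a city of $W$ to a city not in $W\cup\{A,B\}$. By (II) the latter city lies outside $U$. Passing to a limit of these links and using (III) proves the claim.

Now let $p\in Z\setminus\Sigma$. Along a subsequence there are stray links whose ends converge to $p$ and to some point $p'$. If $p'\ne p$, then $p\in E$ by (III). If $p'=p$, then $p\in E$ by (IV). Therefore

$$Z\subset E\cup\Sigma. \tag{6}$$

Thus $Z$ is countable, and calm points are dense in $\Gamma$.

*Step 3. An isolated point $p$ of $E$ is an end of exactly two chords.* Choose a small closed arc $I$ with calm ends, having $p$ in its interior and containing no other point of $E$. Let $W_n$ be the set of cities in $I$. The number of links of $t_n$ leaving $W_n$ is even. We identify these links for large $n$.

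A city near a calm point has the same two links in $t_n$ as in $t_*$. So the two links of $t_*$ which leave $W_n$ belong to $t_n$. For each chord $e^j$ ending at $p$, the stray link $e_n^j$ also leaves $W_n$.

Suppose that for infinitely many $n$ some other stray link leaves $W_n$. Along a subsequence its ends converge to points $q,r\in Z$, with $q\in I$ and $r$ not interior to $I$. The ends of $I$ are calm, so $q\ne r$. By (III) these links are, along a further subsequence, $e_n^j$ for a fixed $j$. But then $q\in E\cap I=\{p\}$, so they were already counted.

Hence the number of chords ending at $p$ is even, and by Step 1 it is two.

*Step 4. The set $E'$ of accumulation points of $E$ lies in $\Sigma$.* Suppose not. Since $E'\subset Z$, the set $E'\setminus\Sigma$ is non-empty, countable and locally compact. By Baire's theorem it has an isolated point $p$. Put $U=U_p$, and let $\tau$ be the tangent at $p$. Choose a compact arc $V\subset U$, with $p$ in its interior, so small that

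$$V\cap E'=\{p\},\qquad V\cap F_U\subset\{p\},\qquad \gamma'\cdot\tau>0\ \text{ on }V.$$

Only finitely many chords join a small neighborhood of $p$ to the complement of $V$. Since $p\in E'$, there is therefore a point $q\in E\cap V$, with $q\ne p$, all of whose chords have both ends in $V$. It is isolated in $E$, so it has two chords $qr$ and $qs$, and these point in opposite directions.

By (IV), the subarcs from $q$ to $r$ and from $q$ to $s$ both contain $p$. Thus $r$ and $s$ lie on the same side of $q$ along $V$. Then $(r-q)\cdot\tau$ and $(s-q)\cdot\tau$ are non-zero and have the same sign, a contradiction.

*Step 5. There are no chords.* By Step 3, a chord is continued along its line by another chord at any end not in $E'$. Continue it in this way as far as possible in both directions. In each direction we either stop at a point of $E'$, or obtain a bounded monotone sequence of distinct points of $E$, whose limit is in $E'$. Consequently:

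**(V)** Every chord lies on a segment joining two distinct points of $E'$.

By Step 4, all chords therefore lie on finitely many lines. It follows that a curved piece contains only finitely many points of $E$.

Now let $U$ be the interior of a straight piece, lying on the line $\Lambda$. Chords on lines other than $\Lambda$ contribute finitely many ends in $U$. Chords on $\Lambda$ do not overlap, so at most two of them join $U$ to its complement. Hence $F_U$ is finite. The chords with both ends in $U$ do not overlap, and by (IV) each contains a point of $F_U$. So they too are finite in number.

Thus $E$ is finite and $E'$ is empty. By (V) there are no chords.

*Step 6. The joints.* We now know that the longest link of $t_n$ has length tending to zero and, by (6), that $Z\subset\Sigma$. Around the joints $p$ choose disjoint closed arcs $I_p\subset U_p$, each having $p$ in its interior. By compactness, for large $n$ every stray link has both ends in one of these arcs.

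Since $t_n\ne t_*$, some $I_p$ contains the ends of a stray link. Number its cities $1,\dots,m$ along the curve. Only links of $t_*$ can leave this set, so $t_n$ passes through it in a single path, which we orient from $1$ to $m$. This path is not $1,2,\dots,m$. Say it begins $1,2,\dots,i,j$ with $j>i+1$.

City $i+1$ is still to be visited, so $j<m$. The part of the path from $i+1$ to $m$ avoids $1,\dots,i$ and $j$. It therefore contains a link $a\to b$ with $i<a<j<b$. The links $i\to j$ and $a\to b$ contradict (I). ∎

From now on we take $\varepsilon_0\le\min(1,L/3)$.

**Theorem 2.** *On a city set of mesh at most $\varepsilon_0$ on a tame curve, $t_*$ is the unique shortest tour and every 4-change descent ends at $t_*$. Thus $\theta=1$. If the curve has no straight piece, this holds without the tie rule.*

*Proof.* Each move of Theorem 1 is an improving exchange of at most four links. No tour can recur in a descent, so every descent stops, and it can stop only at $t_*$. Without straight pieces, move (b) does not occur.

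For uniqueness, suppose $t\ne t_*$ and $wt(t)\le wt(t_*)$. The moves of Theorem 1 lead from $t$ to $t_*$, so all of them must be of type (b). But such a move creates a link $A_1A_4$ which passes over two cities of a straight piece. This link is stray, so the last move cannot produce $t_*$. ∎

### The length of a descent

For cities on a convex polygon, a quadratic bound on the number of uncrossing steps is given in [1]. A descent of the same order of length exists here.

**Theorem 3.** *Fix a tame curve, and take $N$ cities on it with mesh at most $\varepsilon_0$.*

*(i) From every tour there is a 4-change descent to $t_*$ with $O(N^2)$ steps.*

*(ii) If the curve has no straight piece, steepest 4-change descent reaches $t_*$ from every tour in $O(N/\mu^3)$ steps. For equally spaced cities this is $O(N^4)$.*

*The implied constants depend only on the curve.*

*Proof.* Any tour has length at most $NL$. For (ii), each steepest step gains at least $g\mu^3$ by Theorem 1.

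For (i), use the moves of Theorem 1 and count the interlacing pairs of links. Initially there are fewer than $N^2/2$. If the cities are transferred to a circle in the same order, interlacing becomes crossing. So moves (a) and (b) lower the count by at least one, as in the proof of [1, Theorem 12]. A move (c) raises the count by at most $4N$, and there are at most $NL/g$ such moves. ∎

### The depth of the 2-change basins

Let the *depth* of a problem be the least $h\ge0$ such that every tour $t$ can be brought to an optimal tour by 2-changes without exceeding length $wt(t)+h$. This is the constant in Hajek's cooling schedule for simulated annealing [10]. Following the moves of Theorem 1 gives at once the following bound.

**Corollary 1.** *On a city set of mesh $\varepsilon\le\varepsilon_0$ on a tame curve, the depth is at most $2\varepsilon$.*

## §4 Curves with Non-goal Basins

### Three links are not enough

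The example is a polygon with two narrow necks. A tour that cuts across both must repair both at once.

**Theorem 4.** *There are a simple 12-gon in the plane and a number $w>0$ such that every city set on it of mesh at most $w$ has a tour from which no sequence of non-lengthening exchanges of at most three links leads to $t_*$.*

*Proof.* Let sides $1,2,3,4$ be the horizontal segments $-2\le x\le2$ at heights $3,1,-1,-3$. Complete them to a polygon $\Gamma_w$ by joining

- the left ends of sides 1 and 2 to $(-3,w)$, and those of sides 3 and 4 to $(-3,-w)$;
- the right ends of sides 2 and 3 to $(3-w,0)$, and those of sides 1 and 4 to $(3+w,0)$.

For small $w>0$ this is a simple 12-gon. Let $L_w$ be its length. As $w\to0$ it converges to a graph of length $L_0=\lim L_w$, made of four strands joining $(-3,0)$ to $(3,0)$. Call a tour *short* if its length is at most $L_w+16w$. Below, $o(1)$ refers to $w\to0$, uniformly over city sets of mesh at most $w$ and their short tours.

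We use Gołąb's theorem: one-dimensional Hausdorff measure is lower semicontinuous under Hausdorff convergence of compact connected sets [11, Theorem 3.18]. It implies that any compact connected subset of $[-4,4]^2$ containing all the cities has length at least $L_0-o(1)$.

Apply this first to a short tour with one link deleted. It shows that every link has length $o(1)$. In particular, the links meeting the strip $|x|\le1$ run along the four horizontal sides.

Apply it next to the union of the tour with the four segments in which the sides cross the strip. It shows that the length of the tour inside the strip, counted with multiplicity, is at most $8+o(1)$.

Within the strip, each side has at most one gap between consecutive cities that is not covered by a link, since two such gaps would disconnect the tour. Call $x\in(-1,1)$ *clean* if the vertical line at $x$ contains no city and is crossed by exactly one link on each side. By the length bound, all $x$ outside a set of measure $o(1)$ are clean.

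A clean line cuts the tour into two paths on the left and two on the right. These define two pairings $\ell(t)$ and $r(t)$ of $\{1,2,3,4\}$. They are different because $t$ is connected. They do not depend on the clean line, since between two such lines the tour runs along each side in a single path. For the curve tour,

$$\ell(t_*)=12|34,\qquad r(t_*)=14|23.$$

Let $\mathcal K$ be the set of short tours with $\ell(t)=14|23$ or $r(t)=12|34$. It does not contain $t_*$. It is not empty: traverse each of the four strands in order, and connect them by the pairing $14|23$ on the left and $12|34$ on the right. The four connecting links have length at most $4w$ each. Let $\mathcal K_0$ be the set of shortest members of $\mathcal K$.

We claim that each $t\in\mathcal K_0$ has both $\ell(t)=14|23$ and $r(t)=12|34$. Suppose the first holds and the second fails, the other case being alike. Then $r(t)=13|24$. The two paths to the right of a clean line $x>1/2$ have alternating ends on that line, so they meet. Follow the first path until it first meets the second, at a point $O$ reached along a link $e$. There are two cases.

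- Some link of the second path through $O$ is not collinear with $e$. Then the 2-change on these two links strictly shortens $t$, by the triangle inequality.
- All such links are collinear with $e$. Since $O$ is the first meeting point, it is then a city of the second path, interior to $e$, and both its links overlap $e$. One of them is traversed in the same direction as $e$. The 2-change on this link and $e$ saves twice their overlap.

In both cases the exchanged links lie in $x>0$, so $\ell$ is unchanged. We have found a shorter member of $\mathcal K$, and this contradiction proves the claim.

Finally, let $t'$ come from $t\in\mathcal K_0$ by a non-lengthening exchange of at most three links. Then $t'$ is short. Choose a line which is clean for both tours and misses all the exchanged links. To change the pairing on one side of this line, at least two links must be removed on that side. So one of the two pairings is unchanged. Thus $t'\in\mathcal K$, and hence $t'\in\mathcal K_0$. No sequence of such exchanges leaves $\mathcal K_0$. ∎

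**Remark 1.** The theorem holds whatever tie rule is used. It also shows that the depth in Corollary 1 can be positive for every sufficiently small mesh.

### One derivative is not enough

Giesen's theorem applies to every simple closed $C^1$ plane curve. Theorem 2 does not extend that far, even with larger exchanges. Traps of nearly twice the optimal length were already known for planar city sets [6]. Here they occur on arbitrarily dense samples of one fixed curve.

The $C^1$ embeddings of the circle in the plane form an open subset of a Banach space. A property is *generic* if it holds on a countable intersection of dense open subsets. By Baire's theorem such an intersection is dense.

**Theorem 5.** *A generic simple closed $C^1$ plane curve has the following property. For every $k\ge2$ it carries a city set of mesh less than $1/k$, with a tour $t$ of length greater than $(2-1/k)\,wt(t_*)$ which no exchange of at most $k$ links improves.*

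*Proof.* Let $\mathcal G_k$ consist of the curves which carry a city set of mesh less than $1/k$ and a non-empty family $\mathcal T$ of tours such that:

- each member of $\mathcal T$ is longer than $2-1/k$ times the length of the curve;
- each exchange of at most $k$ links leading out of $\mathcal T$ strictly increases length.

For fixed parameter values of the cities these are finitely many strict inequalities, so $\mathcal G_k$ is open. A best member of $\mathcal T$, in the order of Definition 2, is a tour as required. It remains to show that $\mathcal G_k$ is dense.

Start from a $C^\infty$ curve $\gamma$ of length $L$, parameterized by arc length, with unit normal $\nu$. For large even $N$ put $\sigma=L/N$ and

$$\tilde\gamma(s)=\gamma(s)+\sigma^{3/2}\cos(\pi s/\sigma)\,\nu(s).$$

Then $\tilde\gamma\to\gamma$ in $C^1$ as $N\to\infty$. Take the cities $\tilde\gamma(j\sigma)$, $j=1,\dots,N$. A link *covers* the gaps between its ends, the shorter way around the cycle of indices. Its *span* is the number of these gaps.

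Consider a link of span $m\le3k$. Its component along $\gamma'$ at one end has size $m\sigma+O(\sigma^{5/2})$. Its normal component has size $2\sigma^{3/2}+O(\sigma^2)$ if $m$ is odd, and $O(\sigma^2)$ if $m$ is even. Its length is therefore

$$m\sigma+\frac{2\sigma^2}{m}\,\mathbf 1_{\{m\text{ odd}\}}+O(\sigma^{5/2}), \tag{7}$$

with constants depending only on $\gamma$ and $k$.

Let $\mathcal T$ consist of the tour $1,3,5,\dots,N-1,N,N-2,\dots,4,2,1$ and its images under cyclic shifts of the labels. Their lengths tend to $2L$. Suppose $t'$ comes from $t\in\mathcal T$ by exchanging at most $k$ links, and $wt(t')\le wt(t)$. We show that $t'\in\mathcal T$ when $N$ is large.

The new links have total length at most $2k\sigma+O(\sigma^2)$, so their spans are at most $3k$. Let $S$ denote the total span of a tour, and $R$ the sum of $1/m$ over its links of odd span $m$. Then $S(t)=2N-2$ and $R(t)=2$. Applying (7) to the exchanged links gives

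$$wt(t')-wt(t)=\sigma\big(S(t')-2N+2\big)+2\sigma^2\big(R(t')-2\big)+O(\sigma^{5/2}), \tag{8}$$

where $|R(t')-2|\le k$.

Since each city has two links, the number of links of $t'$ covering a gap has the same parity for all gaps. Some gap is still covered twice, so this parity is even. At most one gap is uncovered, because $t'$ is connected. Hence $S(t')\ge2N-2$, and (8) forces equality. After a cyclic shift, the gap $(N,1)$ is uncovered and all others are covered exactly twice.

Cities 1 and 2 must be linked, or their four links would all cover the gap $(2,3)$. Likewise $N-1$ and $N$ are linked. Any further link of odd span would give $R(t')\ge2+1/(3k)$, contrary to (8). So the rest of $t'$ is a path from $1$ to $N-1$ through the odd cities and a path from $2$ to $N$ through the even cities. Their spans total $2(N-2)$, so both are monotone. Thus $t'\in\mathcal T$. ∎

## §5 Application to Adding Cities to a TSP

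We can now answer the question raised in the Introduction.

**Corollary 2.** *(i) Let $\mathcal C$ be a finite set of cities in the plane, not all collinear, and fix an optimal tour of $\mathcal C$. There is an $\varepsilon_0>0$ such that, whenever cities are added along its links so that no gap exceeds $\varepsilon_0$, the enlarged problem has $\theta=1$ under 4-change with the tie rule.*

*(ii) There is a planar city set for which $\theta<1$ under both 2-change and 3-change, and remains so however finitely many cities are added along its optimal links.*

*Proof.* An optimal tour of non-collinear cities in the plane is a simple polygon [12], and so is a tame curve. Theorem 2 gives (i).

For (ii), take cities on the 12-gon of Theorem 4, including its vertices, with mesh at most $\min(w,\varepsilon_0)$. By Theorem 2 the optimal tour is the 12-gon itself, and it remains the only optimal tour as cities are added along it. Theorem 4 applies to every such enlargement. ∎

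**Remark 2.** Theorem 1 was proved by compactness and gives no value for $\varepsilon_0$. How many cities must be added in Corollary 2(i) is left open. So is the limiting behavior of $\theta$ for 2-change on the 12-gon, where we have shown only that non-goal basins persist while their depth tends to zero.
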